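# A Short Proof That Bitwise Majority Alignment Reconstructs Random Strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batu, Kannan, Khanna and McGregor showed that Bitwise Majority Alignment recovers almost every $n$-bit string (w.h.p.) from $O(\log n)$ traces, when the deletion probability is $q = 1/(d\log n)$ for a large constant $d$. We give a short, self-contained proof of this theorem. The main step shows that a misaligned trace of a random string is exponentially unlikely to stay misaligned for long. Apart from a rare event, therefore, a trace votes incorrectly only just after a deletion. The proof covers $q \le c/\log_2 n$ for every constant $c<\ln 2$. This constant is optimal for the algorithm: if $q=c/\log_2 n$ for a constant $c>\ln 2$ and the number of traces tends to infinity, it fails on a random string with probability $1-o(1)$.

## 1 Introduction

A *trace* of a binary string $t=t_1\ldots t_n$ is what remains after each bit is deleted independently with probability $q$. We receive $m$ independent traces and are not told where the deletions occurred. For which $q$ and $m$ does majority voting recover a typical $t$?

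Batu, Kannan, Khanna and McGregor [1] introduced Bitwise Majority Alignment (BMA) for this problem. Their main theorem [1, Theorem 3.1] states that BMA reconstructs all but a vanishing fraction of strings, with high probability, from $m=\Theta(\log n)$ traces. Here $q=1/(d\log n)$ for a suitably large constant $d$. Their proof establishes properties of the run lengths of $t$ and groups the runs into segments. It then dominates the misalignment by an auxiliary random walk, estimates how often that walk is at the origin, and passes back from segments to runs to bits. Their separate result on arbitrary strings, which uses a modified algorithm, is not our subject.

The closest later analyses are those of Chen, De, Lee, Servedio and Sinha [2, 3]. They follow the pointers of BMA on a fixed string that has no long periodic substrings, which they call *deserts*. The first analysis is for $q=n^{-1/3-\epsilon}$, and the second is a refinement that reaches much higher deletion rates. Other work allows insertions and substitutions [7, 10], or treats constant $q$ with different algorithms and more traces [5, 6, 9].

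### 1.1 Our Techniques and Results

Logarithms are to base 2 unless written $\ln$. Theorem 3.1 below proves the theorem of [1] for $q\le c/\log n$, where $c<\ln 2$ is any constant. For example, if $n$ is large and $q\le 1/(3\log n)$, then all but a $1/n$ fraction of strings are recovered from $O(\log n)$ traces with probability at least $1-1/n$. Theorem 3.2, which is not needed for that proof, shows that $\ln 2$ cannot be increased. We are not aware of an earlier determination of this constant.

As long as BMA is correct, it matches each trace greedily into $t$, so the traces can be studied one at a time. Following a single trace in this way goes back to [1, 3]. Mitzenmacher [8, Section 3] and Peres and Zhai [9, Section 2] showed that greedy matching into a random string drifts back toward the true alignment. We borrow this idea. From [9] we also take the use of an exponential moment followed by Markov's inequality.

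The conclusion in [9] is that the alignment error is $O(\log n)$. For BMA we want the error to be *zero* in most traces at every position. Averaged over $t$, the error at a given position is nonzero with probability at least $q$, which is far too large for a union bound. Two observations close this gap.

First, we bound the *duration* of a misalignment. One that lasts $L=O(\log n)$ positions is rare enough for a union bound. A shorter one implies a deletion among the last $L$ positions, and the probability of that does not depend on $t$.

Second, we index the error by the position in $t$. Each step then exposes a fresh random bit, so the drift is immediate. In [9] the index is the position in the trace, and the corresponding independence is proved by a bijection (Lemma 2.3 there).

As a result, we need no structural description of the good strings, by runs or by deserts, and no analysis of the alignment process on a fixed string. The proof consists of a one-line drift estimate and the inequalities of Markov and Hoeffding.

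## 2 Preliminaries

We assume $0<q<1$, since every trace equals $t$ when $q=0$. We use Hoeffding's inequality [4] in the following form: if $X$ is binomial with $m$ trials and success probability $\pi$, then $\Pr(X\le(\pi-\eta)m)\le e^{-2\eta^2m}$ for every $\eta>0$.

### 2.1 The Bitwise Majority Alignment Algorithm

Each trace is padded to length $n$ with a blank symbol and has a pointer, initially at its first symbol.

> **Bitwise Majority Alignment.** For $i=1,\ldots,n$:
>
> 1. Each trace votes for the symbol under its pointer.
> 2. Output the bit $b$ that has more than $m/2$ votes.
> 3. Advance the pointer of every trace that voted $b$.

If no bit has more than $m/2$ votes, the bit $b$ may be chosen by any rule.

DEFINITION 2.1. *The* guided scan *of a trace is the same procedure with $b$ replaced by $t_i$. At step $i$ the trace votes for the symbol under its pointer. If that symbol equals $t_i$, it is* consumed *and the pointer advances.*

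For fixed $t$, the guided scans of different traces are independent.

LEMMA 2.1. *If at every step $i$ more than half of the guided scans vote $t_i$, then BMA outputs $t$. If at some step $i$ more than half vote $1-t_i$, then it does not.*

*Proof.* If the first $i-1$ outputs of BMA are correct, its pointers have moved exactly as in the guided scans. Its votes at step $i$ are then the guided votes. Both claims follow. ∎

## 3 Reconstructing Random Strings

Consider the guided scan of one trace. Let $g_p$ be the step at which it consumes the last surviving bit of $t_1\ldots t_p$, with $g_p=0$ if there is no such bit. A surviving bit $t_p$ comes under the pointer at step $g_{p-1}+1$ and waits for a match. Thus $g_0=0$ and

$$
g_p=\begin{cases} g_{p-1} & \text{if } t_p \text{ is deleted},\\ \min\{i>g_{p-1} : t_i=t_p\} & \text{if } t_p \text{ survives}.\end{cases} \tag{3.1}
$$

By induction, $g_p$ exists and is at most $p$, because $i=p$ is a candidate in the minimum. Define the *lead* at position $p$ to be

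$$h_p=p-g_p\ge 0 .$$

It depends only on $t_1,\ldots,t_p$ and on which of these bits are deleted.

LEMMA 3.1. *For $1\le p\le n$:*

- *(a) If $t_p$ is deleted, then $h_p=h_{p-1}+1$.*
- *(b) If $t_p$ survives, then $h_p\le h_{p-1}$, with equality only if $t_p=t_{p-h_{p-1}}$.*
- *(c) If $h_p=0$, then the guided scan votes $t_p$ at step $p$.*

*Proof.* Part (a) is the first case of (3.1). In the second case $g_p\ge g_{p-1}+1=p-h_{p-1}$, and equality requires the bit at that position to equal $t_p$. This gives (b). If $h_p=0$, then $t_p$ survives by (a), and it is consumed at step $g_p=p$. This gives (c). ∎

Given a positive integer $L$, call a trace *slow* if its lead is positive at $L$ consecutive positions. Put $\rho=(1+3\sqrt q)/2$.

LEMMA 3.2. *Over a uniformly random $t$ and the deletions, a trace is slow with probability at most $n\rho^L$.*

*Proof.* Since $h_0=0$, a slow trace has some $s\in\{0,\ldots,n-L\}$ with $h_s=0$ and $h_{s+1},\ldots,h_{s+L}>0$. Fix $s$ and let $\lambda=1/\sqrt q>1$. For $s<p\le s+L$, define

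$$
Z_p=\begin{cases}\lambda^{h_p} & \text{if } h_s=0 \text{ and } h_{s+1},\ldots,h_p>0,\\ 0&\text{otherwise.}\end{cases}
$$

The lead leaves $0$ only through a deletion, and it then equals $1$. So $\mathbb E Z_{s+1}\le q\lambda\le\rho$.

For $p>s+1$, condition on the first $p-1$ bits and their deletions. If $Z_{p-1}=0$, then $Z_p=0$. Otherwise $1\le h_{p-1}\le p-1$, so $t_{p-h_{p-1}}$ is already known, while $t_p$ is a fresh fair bit. By Lemma 3.1, the lead rises by one with probability $q$, falls by at least one with probability at least $(1-q)/2$, and otherwise stays the same. The conditional expectation of $Z_p$ is therefore at most

$$
\Big(q\lambda+\frac{1-q}{2\lambda}+\frac{1-q}{2}\Big)Z_{p-1}\le\rho Z_{p-1}.
$$

As $Z_{s+L}$ is either $0$ or at least $1$, we get $\Pr(Z_{s+L}>0)\le\mathbb E Z_{s+L}\le\rho^L$. Now sum over $s$. ∎

THEOREM 3.1. *Fix constants $a,c>0$ with $(1+a)c<\ln 2$. There is a constant $\eta>0$ such that the following holds for all large $n$ and every $q\le c/\log n$. For all but an $n^{-a}$ fraction of the strings $t\in\{0,1\}^n$, and for every $m$, BMA reconstructs $t$ from $m$ traces with probability at least $1-ne^{-2\eta^2m}$.*

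*Proof.* Choose $\gamma>1+a$ and $\eta>0$ with $e^{-c\gamma}>1/2+2\eta$, and let $L=\lceil\gamma\log n\rceil$. Uniformly in $q\le c/\log n$, we have $\rho^L\le n^{-\gamma+o(1)}$ and $(1-q)^L\ge e^{-c\gamma}-o(1)$. So for large $n$,

$$
n\rho^L\le\eta n^{-a}\qquad\text{and}\qquad(1-q)^L\ge \tfrac12+2\eta .
$$

By Lemma 3.2 and Markov's inequality, all but an $n^{-a}$ fraction of strings satisfy $\Pr(\text{slow}\mid t)\le\eta$. Fix such a string $t$ and a step $i$.

Suppose that a trace is not slow and that $h_i>0$. Let $s<i$ be the last position before $i$ with $h_s=0$. Then $i-s<L$, and $t_{s+1}$ was deleted. Hence a trace that is not slow and has no deletion in $(i-L,i]$ has $h_i=0$. By Lemma 3.1(c), each guided scan therefore votes $t_i$ with probability at least

$$(1-q)^L-\eta\ge\tfrac12+\eta .$$

The scans are independent, so by Hoeffding's inequality more than half of them vote $t_i$, except with probability at most $e^{-2\eta^2m}$. A union bound over $i$ and Lemma 2.1 complete the proof. ∎

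In particular, $m=\lceil\eta^{-2}\ln n\rceil$ traces give failure probability at most $1/n$. Taking $a=1$ and $c=1/3$ yields the theorem of [1] for every $d\ge3$. Taking $a$ small allows any $c<\ln 2$.

### 3.1 A Limit on the Deletion Rate

The proof of the main theorem is complete. We now show that its restriction on $c$ comes from the algorithm itself.

THEOREM 3.2. *Fix $c>\ln 2$. Let $q=c/\log n$ and $m=m(n)\to\infty$. For uniformly random $t$, BMA outputs $t$ with probability $o(1)$.*

*Proof.* Choose $\epsilon\in(0,1/3)$ with $c(1-2\epsilon)>\ln 2$, and put

$$\ell=\lfloor(1-2\epsilon)\log n\rfloor,\qquad k=\lfloor\epsilon\log n\rfloor\le\ell,\qquad L=\lceil2\log n\rceil .$$

The string $t$ contains at least $\lfloor n/\log n\rfloor$ disjoint blocks of length $\ell+k$. Each independently equals $1^\ell0^k$ with probability at least $n^{\epsilon-1}$. So this pattern occurs with probability $1-o(1)$. Let its first occurrence start at position $u+1$.

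Call a trace *regular* if it is not slow and has fewer than $k$ deletions in every $L$ consecutive positions. By Lemma 3.2, a trace is irregular with probability at most $n\rho^L+n2^Lq^k$. This is $o(1)$, because $\rho^L=n^{-2+o(1)}$ and $q^k=n^{-\omega(1)}$. By Markov's inequality, only $o(m)$ traces are irregular with probability $1-o(1)$. A regular trace has $h_p<k$ for every $p$, since the lead is at most the number of deletions since it was last zero.

Consider a regular trace that loses one of the $\ell$ ones in the pattern. At least one of the $k$ zeros survives. Let the first surviving one be at position $z$. Then

$$g_u\le u\le u+\ell-k<z-h_z=g_z .$$

So after step $u$, all surviving bits of $t_1\ldots t_u$ have been consumed, and $t_z$ has not. The unread part of the trace therefore begins with $1^j0$ for some $j<\ell$. Steps $u+1,\ldots,u+\ell$ consume only ones, so the scan votes $0$ at step $u+\ell$, where $t_{u+\ell}=1$.

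Given $t$, each trace independently loses one of these ones with probability $1-(1-q)^\ell$, which tends to $1-e^{-c(1-2\epsilon)}>1/2$. By Hoeffding's inequality, $(1/2+\Omega(1))m$ traces do so with probability $1-o(1)$. After discarding the $o(m)$ irregular traces, a strict majority still votes $0$ at step $u+\ell$. By Lemma 2.1, BMA fails. ∎
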